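\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\G}{\mathcal{P}_d}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Sharp overlap bounds and the cost of selecting\\ role permutations in football}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Football players exchange roles during a match, and a formation model must decide which of the $d!$ assignments of roles to players deserve a parameter. The overlap inequality of Baouan (2025) can discard an assignment without specifying the distribution of the roles, but it has no converse: assignments of probability zero may survive with unlimited data. In this work, we strengthen the inequality under the same hypotheses and show that the stronger form is an identity for distinct Gaussian roles. We then give a polynomial-time selection procedure whose confidence bounds hold for all permutations at once and at every sample size. When the primary assignment has probability at least $3/5$, we determine for every formation the number of frames that a distribution-free procedure needs, up to a factor of order $\log d!$ and a constant rescaling of the threshold $\tau$. For Gaussian roles, this number is $\tau^{-1-\gamma+o(1)}$ if the covariances are distinct and $\exp((1+o(1))\log^2(1/\tau)/(2\kappa^2))$ if they coincide, with explicit $\gamma$ and $\kappa$. Our procedure attains both rates without knowing the formation.
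\end{abstract}

\section{Introduction}

A football formation describes where the roles of a team are located, whereas tracking data records where its players are. The two differ whenever players exchange roles, as wingers often do. To account for this, the authors of \citet{bialkowski2016discovering} match the players of each frame to roles with the Hungarian algorithm. A probabilistic version is proposed by \citet{baouan2025}, who writes a frame as $Y=\Pi X$. Here $X$ lists the locations of $d$ independent Gaussian roles, and $\Pi$ is a hidden permutation matrix, independent of $X$, with weights $w_Q=\PP(\Pi=Q)$. For $d=11$, almost all permutations have to be removed before this model can be fitted.

The removal is justified by Proposition~2.1 of \citet{baouan2025}. If $v(Q)$ denotes the overlap between the laws of $Y$ and $QY$, then for $Q$ different from the identity $I$,
\begin{equation}\label{eq:old}
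v(Q)\geq \min(w_Q,w_I)+\min(w_{Q^\top},w_I).
\end{equation}
The overlap is in turn bounded through the error rate of a classifier, with a guarantee that is asymptotic and concerns one permutation at a time. A valuable feature of \eqref{eq:old} is that its proof needs neither Gaussian nor independent roles. Indeed, roles cannot be independent once each frame has been centered.

However, a large overlap says little about $w_Q$. Suppose that no swap ever occurs and that two roles have identity covariance and means at distance $\Delta$. Their transposition has overlap $2\Phi(-\Delta/\sqrt2)$, where $\Phi$ is the standard normal distribution function. This exceeds the $5\%$ threshold of \citet{baouan2025} for all $\Delta\leq2.7$. Separating the roles does not remove the difficulty. If $d=11$ and $w$ puts mass $3/5$ on $I$ and spreads the rest uniformly, then every overlap is at least $2/5$, and every player occupies every role with probability above $3\%$. The overlap criterion and the additional $2.5\%$ filter on $\EE(\Pi)$ then keep all $11!$ permutations. Both sources of spurious overlap are pointed out in that paper, which asks for a stricter selection mechanism.

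In this work, we determine how strict the selection can be made while remaining valid for every distribution of the roles. We have three results:
\begin{enumerate}
\item A stronger form of \eqref{eq:old} that is an identity for distinct Gaussian roles. For such roles and $w_I>1/2$, a companion bound lies between $w_Q$ and $w_Q/w_I$ (Theorem~\ref{thm:overlap}).
\item A polynomial-time procedure with simultaneous finite-sample bounds on all the weights (Theorem~\ref{thm:procedure}).
\item Upper and lower bounds on the number of frames needed for each formation (Theorem~\ref{thm:frames}). For Gaussian roles they give exact exponents, which the procedure attains (Theorem~\ref{thm:gauss}).
\end{enumerate}

Our approach draws on mixture proportion estimation and label noise. The authors of \citet{blanchard2010} express the maximal proportion of one distribution in another as an infimum of probability ratios. Irreducibility for several distributions is developed by \citet{blanchard2014} and \citet{katz2019}, who recover them from mixtures with a mixing matrix of full rank. Our irreducibility condition and ratio bound adapt these ideas to permutations. Distribution-free one-sided bounds for a mixture with one known component are given by \citet{patra2016}, and finite-sample error bounds for label-noise transition matrices by \citet{dejuan2026}.

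The closest statistical work is that of \citet{reeve2019} on binary label noise. We borrow their device of scanning confidence bounds over all nearest-neighbor sets. Like theirs, our lower bound trades noise in the labels against the underlying distribution. They obtain minimax classification rates over classes defined by smoothness and polynomial tail conditions. Here there are $d!$ labels, and we characterize the cost of selection separately for each formation, with no regularity condition. To our knowledge, this characterization and the Gaussian exponents are new.

Section~\ref{sec:method} presents the inequality and the selection procedure. Section~\ref{sec:results} studies the number of frames. Auxiliary lemmas are collected in Section~\ref{sec:lemmas} of the Appendix, and the theorems are proved in Section~\ref{sec:proofs}.

\section{Bounding the probability of a permutation}\label{sec:method}

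This section describes the model, the population bounds and their finite-sample counterpart.

\subsection{The model}

Let $d\geq2$ and let $\G$ be the group of $d\times d$ permutation matrices. A \emph{formation} is the law $F$ of any random $X\in\mathbb{R}^{d\times2}$ whose rows are almost surely distinct. We observe $Y=\Pi X$, where $\Pi$ has law $w$ and is independent of $X$. Replacing $(\Pi,X)$ by $(\Pi R^\top,RX)$ only renames the roles, and changes $w_Q$ into $w_{QR}$. We write $w_{\max}=\max_Qw_Q$ and identify $\mathbb{R}^{d\times 2}$ with $\mathbb{R}^{2d}$, with Euclidean norm $|\cdot|$.

Let $f$ be the density of $F$ with respect to a permutation-invariant Radon measure $\lambda$. The sum of the laws of $TX$ over $T\in\G$ is always a possible choice. Then $TX$ has density $(Tf)(x)=f(T^\top x)$. For a measure $\nu$ on $\G$, we set $f_\nu=\sum_T\nu_T\,Tf$, so that $Y$ has density $f_w$. The overlap of two laws with densities $p$ and $p'$ is $\int\min(p,p')\,d\lambda$.

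The difficulty of selection will be governed by the nondecreasing function
\begin{equation}\label{eq:D}
D_F(\varepsilon)=\min_\nu\int(\varepsilon f-f_\nu)_+\,d\lambda
=\varepsilon-\max_\nu\int\min(\varepsilon f,f_\nu)\,d\lambda,
\end{equation}
where $\nu$ ranges over the probability measures on $\G\setminus\{I\}$. We call $F$ \emph{irreducible} if $D_F(\varepsilon)>0$ for all $\varepsilon>0$. This means that no mixture of the other permuted copies of $F$ contains a positive multiple of $F$.

By a \emph{Gaussian formation}, we mean a law $\mathcal N(\mu,\Sigma)$ on $\mathbb{R}^{2d}$, with $\Sigma$ positive definite, such that $TX$ and $X$ have different laws for all $T\neq I$. This allows correlated roles. It includes the model of \citet{baouan2025} whenever the role parameters $(\mu_k,\Sigma_k)$ are pairwise distinct.

\subsection{A sharp overlap criterion}

The unordered set of locations in a frame does not depend on $\Pi$. We may therefore restrict attention to frames whose shape makes the roles easy to recognize, without changing the weights. Formally, let $E$ be a Borel set such that $TE=E$ for all $T$ and $\PP(Y\in E)>0$. Let $v_E(Q)$ be the overlap between the laws of $Y$ and $QY$ given $Y\in E$. We define
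\[
v_*(Q)=\inf_Ev_E(Q),\qquad b(Q)=\inf_A\frac{\PP(Y\in QA)}{\PP(Y\in A)}.
\]
The second infimum is over Borel sets with $\PP(Y\in A)>\sum_{P\neq I}\PP(Y\in PA)$, and is infinite if there are none. Both quantities depend only on the law of $Y$.

\begin{theorem}\label{thm:overlap}
Let $Q\neq I$. For every formation and every $w$,
\begin{equation}\label{eq:new}
v(Q)\geq v_*(Q)\geq\sum_{P\in\G}\min(w_P,w_{QP})\geq\min(w_Q,w_I)+\min(w_{Q^\top},w_I),
\end{equation}
and $b(Q)\geq w_Q$ if $w_I\geq1/2$. If the formation is irreducible, and in particular if it is Gaussian, then
\[
v_*(Q)=\sum_{P\in\G}\min(w_P,w_{QP}).
\]
If in addition $w_I>1/2$, then $w_Q\leq b(Q)\leq w_Q/w_I$.
\end{theorem}

Thus $v_*$ removes all the overlap caused by the proximity of Gaussian roles, however close they are. The ratio $b$ also removes the overlap caused by other permutations: under the last set of hypotheses, $b(Q)=0$ if and only if $w_Q=0$.

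\begin{remark}
The factor $1/w_I$ cannot be avoided by a bound valid for all formations. Apply two disjoint transpositions $Q$ and $Q'$ independently, with probabilities $t,t'<1/2$, so that $w_Q=t(1-t')$. Absorbing the second swap into $X$ gives the same law of $Y$ with weight $t$ on $Q$. Any valid bound is therefore at least $t=(1-t)w_Q/w_I$, and $t$ can be arbitrarily small.
\end{remark}

\subsection{Selection by template matching}\label{sec:procedure}

From now on, we fix a threshold $\tau\in(0,1/6]$ and a level $\alpha\in(0,1/4]$. We observe $n\geq2$ frames $Y^{(i)}=\Pi^{(i)}X^{(i)}$. For $H\geq0$, put
\begin{equation}\label{eq:pm}
H^\pm=\bigl(\sqrt H\pm\sqrt\Lambda\bigr)_+^2,\qquad \Lambda=\log(2\,d!\,n^2/\alpha).
\end{equation}
The procedure uses each frame in turn as a template.
\begin{enumerate}
\item For $i\neq j$, compute $\rho_{ij}=\min_P|Y^{(i)}-PY^{(j)}|$ and a minimizer $P_{ij}$. To break ties, sort the rows of $Y^{(i)}$ lexicographically, run a deterministic Hungarian algorithm, and undo the sorting.
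\item For each $j\leq n$ and $1\leq k<n$, take the $k$ indices $i\neq j$ with the smallest $\rho_{ij}$, breaking ties by index. Let $H_P$ count those with $P_{ij}=P$, and let $\hat R$ maximize $H_P$. Set
\[
U_Q=H^+_{Q\hat R}\big/H^-_{\hat R},\qquad \cS_{j,k}=\{Q:U_Q\geq\tau\},
\]
with $U_Q=\infty$ if the denominator vanishes. Call $(j,k)$ \emph{decisive} if $H^-_{\hat R}>k/2$.
\item Return a shortest list $\cS^\circ$ among all the $\cS_{j,k}$. Return also the intersection $\cS$ of the decisive lists, with $\cS=\G$ if there are none.
\end{enumerate}
Each list is either all of $\G$ or contains only permutations with $H_{Q\hat R}>0$, of which there are at most $k$. The procedure therefore runs in time polynomial in $n$ and $d$.

\begin{theorem}\label{thm:procedure}
Let the $\Pi^{(i)}$ be independent with law $w$, and independent of $(X^{(1)},\dots,X^{(n)})$.
\begin{enumerate}
\item[(i)] For any joint law of the $X^{(i)}$, the following holds with probability at least $1-\alpha$. For every $(j,k)$ there is a renaming $R$ of the roles such that
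\[
w_{QR}\leq U_Q\quad\text{for all }Q\in\G.
\]
One can take $R=I$ if $w_I\geq1/2$ and $(j,k)$ is decisive.
\item[(ii)] If the $X^{(i)}$ are independent with a common irreducible law, then with probability tending to one as $n\to\infty$, uniformly in $w$,
\begin{equation}\label{eq:short}
|\cS^\circ|\leq\#\{Q:w_Q>\tau w_{\max}/2\},\qquad
\cS\subseteq\{Q:w_Q>\tau w_I/2\}\ \text{ if }w_I\geq3/5.
\end{equation}
\end{enumerate}
\end{theorem}

When both conclusions hold and $w_I\geq3/5$, the list $\cS$ contains every permutation of weight at least $\tau$ and none of weight at most $0.3\tau$. In the two examples of the introduction, it is $\{I\}$ for $\tau=5\%$. The list $\cS^\circ$ needs no hypothesis on $w_I$. If all positive weights are at least $\tau$, it is exactly the support of $w$ after renaming the roles.

\begin{remark}
Part (i) allows the role locations to be correlated in time and the formation to change during the game. Independence across frames is required only of the permutations.
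\end{remark}

\section{Number of frames and discussion}\label{sec:results}

In this section, we determine how much data selection requires, first in general and then for Gaussian roles. We restrict attention to weights with $w_I\geq3/5$, which fixes the names of the roles. For comparison, the team averages of $w_I$ estimated by \citet{baouan2025} lie between $61\%$ and $87\%$.

\subsection{Arbitrary formations}

Consider a procedure that turns $n$ independent and identically distributed frames into a list. We call it \emph{safe} if, for every formation and every $w$ with $w_I\geq3/5$, each $Q$ with $w_Q\geq\tau$ is retained with probability at least $1-\alpha$. This is the finite-sample form of the protection offered by \eqref{eq:old}. We call it \emph{exact at $F$} if, for the formation $F$ and every $w$ with $w_I\geq3/5$, each $Q$ with $w_Q=0$ is discarded with probability at least $1-\alpha$.

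Let $N_F(\tau)$ be the least $n$ for which some procedure, possibly designed for $F$, is safe and exact at $F$. It is infinite if there is no such $n$.

\begin{theorem}\label{thm:frames}
For every $d\geq2$ and every formation $F$, with the convention $1/0=\infty$,
\[
\frac{2}{D_F(6\tau)}\leq N_F(\tau)\leq\left\lceil\frac{\log(2\,d!/\alpha)}{D_F(\tau/100)}\right\rceil.
\]
The lower bound holds even if only one given $Q\neq I$ has to be decided. The upper bound is achieved with guarantees that are simultaneous in $Q$.
\end{theorem}

Consequently, safe and exact selection is possible at every threshold if and only if $F$ is irreducible. By Theorem~\ref{thm:procedure}, template matching succeeds for all these formations.

\subsection{Gaussian roles}

The procedure behind the upper bound of Theorem~\ref{thm:frames} depends on $F$. For Gaussian formations, template matching achieves the same exponent without this knowledge. Write $\langle x,y\rangle=x^\top\Sigma^{-1}y$, let $\|\cdot\|$ be the associated norm, and define
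\[
g(x)=\tfrac12\|x-\mu\|^2,\qquad
J(L)=\min\{g(x):g(Tx)\geq g(x)+L\text{ for all }T\neq I\}.
\]

\begin{theorem}\label{thm:gauss}
Let $F$ be a Gaussian formation and $L=\log(1/\tau)$. There is a constant $C$, depending only on $F$ and $\alpha$, such that for all sufficiently small $\tau$,
\begin{equation}\label{eq:gauss}
C^{-1}L^{2-2d}e^{L+J(L-C)}\leq N_F(\tau)\leq n_0:=\bigl\lceil CL^{2d+2}e^{L+J(L+C)}\bigr\rceil.
\end{equation}
For every $n\geq n_0$ and every $w$, template matching satisfies \eqref{eq:short} with probability at least $1-\alpha$. As $\tau\to0$, we have $\log N_F(\tau)\sim\log n_0\sim L+J(L)$. Moreover:
\begin{enumerate}
\item[(i)] If $T\Sigma T^\top\neq\Sigma$ for all $T\neq I$, then
\[
N_F(\tau)=\tau^{-1-\gamma+o(1)},\qquad
\gamma=\min\{\|z\|^2:\|Tz\|^2\geq\|z\|^2+1\text{ for all }T\neq I\}.
\]
\item[(ii)] Otherwise, $\log N_F(\tau)$ is of order $L^2$. If $T\Sigma T^\top=\Sigma$ for all $T$, then
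\[
\log N_F(\tau)\sim\frac{\log^2(1/\tau)}{2\kappa^2},
\]
where $\kappa>0$ is the $\|\cdot\|$-distance from $\mu$ to the convex hull of $\{T\mu:T\neq I\}$.
\end{enumerate}
\end{theorem}

For independent roles, the cost is thus polynomial in $1/\tau$ exactly when the covariances $\Sigma_k$ are pairwise distinct. For example, two roles with covariances $I_2$ and $sI_2$, $s>1$, have $\gamma=1/(s-1)$. Two roles with covariance $I_2$ and means at distance $\Delta$ have $\kappa^2=2\Delta^2$.

\begin{remark}\label{rem:sparse}
A parsimonious support does not lower the last rate. If $T\Sigma T^\top=\Sigma$ for all $T$ and $Q$ is a transposition, the lower bound with constant $1/(2\kappa^2)$ already holds for weights supported on at most $4d+3$ permutations.
\end{remark}

\begin{remark}
The lower bounds concern procedures that, like the overlap criterion, protect every formation. They do not apply to a method whose validity relies on the Gaussian form. Also, Theorem~\ref{thm:gauss} is asymptotic for fixed $F$ and its constants depend on $d$, whereas those of Theorem~\ref{thm:frames} are explicit.
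\end{remark}

\section{Conclusion}

Conditioning on the unordered shape of a frame turns the overlap inequality into an identity for distinct Gaussian roles. The same observation gives a selection procedure that is valid at every sample size and does not enumerate the permutations. The function $D_F$ describes the cost of distribution-free selection, and the procedure has the optimal exponent for every Gaussian formation.

These results are theoretical. We have not evaluated the procedure on tracking data, and its numerical constants are not optimized. Since real swaps persist over many frames, a natural next step is to allow the permutations to follow a Markov chain.

\appendix

\section{Auxiliary lemmas}\label{sec:lemmas}

For a vector $u$ indexed by $\G$, we write $(w*u)_P=\sum_Sw_Su_{S^\top P}$. If $M$ has law $u$ and is independent of $\Pi$, this is the law of $\Pi M$.

\begin{lemma}\label{lem:conv}
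Let $u$ be a probability vector, let $R_0$ maximize $u$, and let $q=w*u$. Then $w_Q\leq q_{QR_0}/\max_Pq_P$ for all $Q$. If $w_I\geq1/2$ and $q_R>1/2$, then $R=R_0$.
\end{lemma}
\begin{proof}
We have $q_{QR_0}\geq w_Qu_{R_0}$ and $\max_Pq_P\leq u_{R_0}$, which gives the first claim. Next,
\[
q_R\leq w_Iu_R+(1-w_I)(1-u_R)=\tfrac12+\tfrac12(2w_I-1)(2u_R-1).
\]
The hypotheses of the second claim therefore force $u_R>1/2$.
\end{proof}

\begin{lemma}\label{lem:chernoff}
Let $H$ be a sum of independent $[0,1]$-valued variables, $m=\EE H$ and $\Lambda>0$. With probability at least $1-2e^{-\Lambda}$, we have $|\sqrt H-\sqrt m|\leq\sqrt\Lambda$. On this event,
\begin{equation}\label{eq:conc}
H^-\leq m\leq H^+,\qquad |\sqrt{H^\pm}-\sqrt m|\leq2\sqrt\Lambda.
\end{equation}
\end{lemma}
\begin{proof}
We may assume $m>0$. The Chernoff bound for the tail beyond $s$, on either side of $m$, is $\exp(-[s\log(s/m)-s+m])$. Applying $\log t\geq1-1/t$ with $t=\sqrt{s/m}$ shows that the bracket is at least $(\sqrt s-\sqrt m)^2$. This proves the first claim, and \eqref{eq:conc} follows from the definition of $H^\pm$.
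\end{proof}

Let $A_\varepsilon=\{x:f(x)>0,\ f(Tx)\leq\varepsilon f(x)\text{ for all }T\neq I\}$. We call a closed ball $B=B(x,r)$ \emph{$\theta$-clean} if $|x-Tx|>2r$ for all $T\neq I$ and $F(B)>(1-\theta)\sum_TF(TB)$. The images $TB$ of such a ball are disjoint.

\begin{lemma}\label{lem:clean}
For every formation, $D_F(\varepsilon)\leq\varepsilon F(A_{d!\,\varepsilon})$ and $D_F(2\varepsilon)\geq\varepsilon F(A_\varepsilon)$. If $F$ is irreducible and $\theta\in(0,1)$, the centers of $\theta$-clean balls of rational radius form a set of positive $F$-measure.
\end{lemma}
\begin{proof}
If $\nu$ is uniform on $\G\setminus\{I\}$, the integrand $(\varepsilon f-f_\nu)_+$ vanishes outside $A_{d!\,\varepsilon}$. This gives the first inequality. The second holds because $f_\nu\leq\varepsilon f$ on $A_\varepsilon$ for every $\nu$ in \eqref{eq:D}.

If $F$ is irreducible, the first inequality gives $F(A_{\theta/d!})>0$. The averages of a locally integrable function over shrinking balls converge to that function almost everywhere, for any Radon measure \citep[Corollary~2.14]{mattila1995}. Since $\lambda$ is invariant, for $F$-almost every $x$ we obtain
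\[
\frac{F(TB(x,r))}{F(B(x,r))}\longrightarrow\frac{f(Tx)}{f(x)}\qquad\text{as }r\to0.
\]
Also, $F$-almost every $x$ has distinct rows. All sufficiently small balls around $F$-almost every point of $A_{\theta/d!}$ are therefore $\theta$-clean.
\end{proof}

\begin{lemma}\label{lem:J}
For a Gaussian formation, the minimum defining $J(L)$ exists, and $J(L)\leq CL^2$ for $L\geq1$. Every Gaussian formation is irreducible.
\end{lemma}
\begin{proof}
For $S\neq T$, the polynomial $g(Sx)-g(Tx)$ is not constant. Otherwise, $S^\top X$ and $T^\top X$ would have proportional densities and hence the same law. Choose $z$ at which none of the leading homogeneous parts of these polynomials vanishes. The polynomials $t\mapsto g(tTz)$ then have pairwise nonconstant differences. Hence one of them, with index $S$, lies below all the others by at least $ct$ for large $t$, where $c>0$.

For a large constant $C'$, the point $x=C'L\,Sz$ is thus feasible, and $g(x)=O(L^2)$. The minimum exists because the feasible set is closed and $g$ is coercive. Finally, take $\lambda$ to be Lebesgue measure. A neighborhood of $x$ lies in $A_{e^{1-L}}$, so Lemma~\ref{lem:clean} gives irreducibility.
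\end{proof}

\section{Proofs of theorems}\label{sec:proofs}

\paragraph{Proof of Theorem~\ref{thm:overlap}.}
Taking $E$ to be the whole space gives $v(Q)\geq v_*(Q)$. For any invariant $E$, the events $\{Y\in E\}$ and $\{X\in E\}$ coincide. Given this event, $\Pi$ still has law $w$ and is independent of $X$. If $f^E$ is the conditional density of $X$, those of $Y$ and $QY$ are
\[
\sum_Pw_{QP}\,(QP)f^E\qquad\text{and}\qquad\sum_Pw_P\,(QP)f^E.
\]
Both dominate $\sum_P\min(w_P,w_{QP})\,(QP)f^E$, and integration gives the second inequality in \eqref{eq:new}. Keeping the two terms $P=I$ and $P=Q^\top$ gives the third.

Let $A$ be admissible in the definition of $b$. The vectors $(\PP(X\in PA))_P$ and $(\PP(Y\in PA))_P$ have the same positive sum. Dividing by this sum gives probability vectors $u$ and $q=w*u$, with $q_I>1/2$. If $w_I\geq1/2$, Lemma~\ref{lem:conv} gives $R_0=I$ and $w_Q\leq q_Q/q_I$. Hence $w_Q\leq b(Q)$.

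Now suppose that $F$ is irreducible, which covers the Gaussian case by Lemma~\ref{lem:J}. Take a $\theta$-clean ball $B$, let $E=\bigcup_TTB$, and define $u$ and $q$ as above with $A=B$. Then $u_I>1-\theta$, so $q\to w$ as $\theta\to0$. Given $Y\in E$, the cell $QPB$ has probability $q_{QP}$ for $Y$ and $q_P$ for $QY$. These cells partition $E$, so
\[
v_*(Q)\leq v_E(Q)\leq\sum_P\min(q_P,q_{QP})\longrightarrow\sum_P\min(w_P,w_{QP}).
\]
If $w_I>1/2$, then $B$ is admissible for small $\theta$, and $b(Q)\leq q_Q/q_I\to w_Q/w_I$. \qed

\paragraph{Proof of Theorem~\ref{thm:procedure}.}
Fix $(j,k)$ and condition on all the $X^{(i)}$ and on $\Pi^{(j)}$. The distances $\rho_{ij}=\min_P|X^{(i)}-PX^{(j)}|$ are then fixed, and so are the $k$ neighbors. Sorting $Y^{(i)}$ and sorting $X^{(i)}$ give the same matrix, whose rows are distinct. The tie-breaking rule therefore gives
\[
P_{ij}=\Pi^{(i)}M_{ij},
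\]
where $M_{ij}$ depends only on $(X^{(i)},Y^{(j)})$ and minimizes $|X^{(i)}-MY^{(j)}|$.

Let $u$ be the empirical law of $M_{ij}$ over the neighbors, let $R_0$ maximize $u$, and let $q=w*u$. Each $H_P$ is conditionally a sum of independent Bernoulli variables, and its mean is $kq_P$. By Lemma~\ref{lem:chernoff}, the bounds \eqref{eq:conc} hold for all the counts of this pair, except with conditional probability at most $2\,d!\,e^{-\Lambda}=\alpha/n^2$.

\emph{Part (i).} With probability at least $1-\alpha$, these bounds hold for all pairs. Put $R=\hat RR_0^\top$. Lemma~\ref{lem:conv} gives
\[
w_{QR}\leq\frac{q_{Q\hat R}}{\max_Pq_P}\leq\frac{H^+_{Q\hat R}}{H^-_{\hat R}}=U_Q.
\]
If the pair is decisive, then $q_{\hat R}>1/2$. When $w_I\geq1/2$, the same lemma gives $\hat R=R_0$, so $R=I$.

\emph{A sufficient condition for \eqref{eq:short}.} Let $\theta=\tau/(400\,d!)$, so that $\theta\leq\tau w_{\max}/400$. Suppose that the counts of one pair satisfy \eqref{eq:conc}, and that for this pair
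\begin{equation}\label{eq:good}
\Lambda\leq\theta k,\qquad u_{R_0}\geq1-\theta.
\end{equation}
Then $|q_{PR_0}-w_P|\leq\theta$ for all $P$, and hence
\[
\Bigl|\sqrt{H^\pm_{PR_0}/k}-\sqrt{w_P}\Bigr|\leq3\sqrt\theta\leq0.15\sqrt{\tau w_{\max}}.
\]
Since $H^-_{\hat R}=\max_PH^-_P$ and $1-0.15\sqrt\tau\geq0.93$, it follows that
\[
\sqrt{U_Q}\leq\frac{\sqrt{w_{QR}/w_{\max}}+0.15\sqrt\tau}{0.93}.
\]
The right side is less than $\sqrt\tau$ if $w_{QR}\leq\tau w_{\max}/2$. Thus $\cS_{j,k}\subseteq\{Q:w_{QR}>\tau w_{\max}/2\}$, which bounds $|\cS^\circ|$. If $w_I\geq3/5$, then $H^-_{R_0}/k\geq0.93^2\cdot0.6>1/2$. The pair is then decisive, with $\hat R=R_0$ and $R=I$. This proves \eqref{eq:short}.

\emph{Part (ii).} Consider an infinite sequence of frames. By Lemma~\ref{lem:clean}, there is almost surely a first index $j$ such that $X^{(j)}$ is the center of a $\theta$-clean ball $B$ of rational radius $r$. Choose $r$ as the first suitable radius in a fixed enumeration of the rationals. The later role configurations are independent of $(j,B)$ and still have law $F$.

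Among the first $n$ frames, the indices $i\neq j$ with $\rho_{ij}\leq r$ are those with $X^{(i)}\in\bigcup_TTB$. If there are $k$ of them, they are the neighbors of the pair $(j,k)$. For $X^{(i)}\in B$ and $T\neq I$, we have $|X^{(i)}-X^{(j)}|\leq r<|X^{(i)}-TX^{(j)}|$, so $M_{ij}=(\Pi^{(j)})^\top$.

By the strong law of large numbers, $k/n$ has a positive limit, and the proportion of neighbors in $B$ has a limit above $1-\theta$. As $\Lambda=O(\log n)$, condition \eqref{eq:good} holds from an almost surely finite time that depends only on the $X^{(i)}$. The pair also depends only on the $X^{(i)}$, so \eqref{eq:conc} fails for it with probability at most $\alpha/n^2$. Neither estimate involves $w$. \qed

\paragraph{Proof of Theorem~\ref{thm:frames}.}
\emph{Lower bound.} Fix $Q\neq I$ and any probability measure $\nu$ on $\G\setminus\{I\}$. Put
\[
D_\nu=\int(6\tau f-f_\nu)_+\,d\lambda,\qquad \eta=\frac{\tau}{1-\tau}\leq\frac{6\tau}5\leq\frac15.
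\]
We construct two models at total variation distance at most $D_\nu/4$. The first has formation $F$ and weight $0$ on $Q$, and the second has weight $\tau$ on $Q$.

For a measure $\sigma$ on $\G$, let $Q\sigma$ be its image under left multiplication by $Q$. Let $K\sigma=Q\sigma-\sigma_I\delta_Q$ be this image with its mass at $Q$ deleted. Define
\[
\sigma=\sum_{l\geq0}2^{-l}K^l(Q\nu),\qquad w=\frac\sigma5+\Bigl(1-\frac{\sigma(\G)}5\Bigr)\delta_I.
\]
Since $\sigma(\G)\leq2$ and $(Q\nu)_Q=\nu_I=0$, the vector $w$ is a probability vector with $w_I\geq3/5$ and $w_Q=0$. Moreover, $\sigma=Q\nu+K\sigma/2$ and $Qw=K\sigma/5+w_I\delta_Q$. As $\eta\leq1/2$, we obtain
\[
w-\eta\,Qw\geq\tfrac15Q\nu-\eta\,\delta_Q.
\]
The density $p=f_w$ therefore satisfies $p-\eta Qp\geq\frac15Q(f_\nu-6\tau f)$. In particular, the negative part of $p-\eta Qp$ has integral at most $D_\nu/5$.

For the second model, define in $L^1(\lambda)$
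\[
h=\sum_{l\geq0}\eta^{2l}Q^{2l}(p-\eta Qp),\qquad\text{so that}\qquad h+\eta Qh=p.
\]
Write $h=h_+-h_-$ and $\zeta=(1+\eta)\int h_-\,d\lambda$. Then
\[
\zeta\leq\frac{1+\eta}{1-\eta^2}\cdot\frac{D_\nu}5\leq\frac{D_\nu}4.
\]
The function $h_++\eta Qh_+$ dominates $p$ and has integral $1+\zeta$. Take the formation with density $h_+/\int h_+\,d\lambda$ and the weights $(1-\tau)\delta_I+\tau\delta_Q$. This formation has distinct rows almost surely, being absolutely continuous with respect to the sum of the laws of the $TX$. The resulting frames have density
\[
p'=\frac{h_++\eta Qh_+}{1+\zeta}\geq\frac p{1+\zeta}.
\]
Hence $p$ and $p'$ are at total variation distance at most $\zeta$, and the laws of $n$ frames are at distance at most $n\zeta$. A safe procedure that is exact at $F$ retains $Q$ with probability at most $\alpha$ under $p$ and at least $1-\alpha$ under $p'$. Thus $n\zeta\geq1-2\alpha\geq1/2$, and
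\begin{equation}\label{eq:lowernu}
n\geq2/D_\nu.
\end{equation}
Minimizing $D_\nu$ over $\nu$ proves the lower bound.

\emph{Upper bound.} Let $\varepsilon=\tau/100$ and assume that $D=D_F(\varepsilon)>0$. The functions $0\leq\varphi\leq1$ form a convex, weak-$*$ compact subset of $L^\infty(\lambda)$. The expression $\int\varphi(\varepsilon f-f_\nu)\,d\lambda$ is affine and continuous in each of $\varphi$ and $\nu$. By the minimax theorem \citep{sion1958},
\[
D=\max_{0\leq\varphi\leq1}\ \min_{T\neq I}\bigl\{\varepsilon\,\EE_F\varphi(X)-\EE_F\varphi(TX)\bigr\}.
\]
Fix a Borel maximizer $\varphi$ with values in $[0,1]$ everywhere. In this part of the proof, define $H^\pm$ with $\Lambda=\log(2\,d!/\alpha)$, and let $n\geq\Lambda/D$. The procedure computes $H_P=\sum_i\varphi(P^\top Y^{(i)})$ and discards $Q$ if
\begin{equation}\label{eq:rule}
H_Q^+<\tau\Bigl(H_I^--\tfrac23\max_{P\neq I}H_P^+\Bigr).
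\end{equation}

Under any formation, set $a_P=\EE\varphi(P^\top X)$ and $m_P=\EE\varphi(P^\top Y)$, so that $m=w*a$ and $\EE H_P=nm_P$. With probability at least $1-\alpha$, all the $H_P$ satisfy \eqref{eq:conc}. We work on this event. Since $a_P\leq m_P/w_I$ and $w_I\geq3/5$,
\[
m_I\leq a_I+(1-w_I)\max_{P\neq I}a_P\leq a_I+\tfrac23\max_{P\neq I}m_P.
\]
Thus \eqref{eq:rule} implies $w_Qa_I\leq m_Q<\tau a_I$, and so $w_Q<\tau$. The procedure is safe.

Under the formation $F$, the choice of $\varphi$ gives $a_I\geq D/\varepsilon$ and $a_T\leq\varepsilon a_I$ for $T\neq I$. Put $\beta=\sqrt{5\varepsilon/3}$, so that $\beta^2=\tau/60\leq1/360$, and put $M=nm_I$. From $m_I\geq3a_I/5$, we obtain
\[
\Lambda\leq\beta^2M,\qquad nm_P\leq n(w_P+\varepsilon)a_I\leq(\tfrac53w_P+\beta^2)M.
\]
By \eqref{eq:conc}, for $P\neq I$,
\[
H_I^-\geq(1-2\beta)^2M\geq0.79M,\qquad
H_P^+\leq\Bigl(\sqrt{\tfrac23+\beta^2}+2\beta\Bigr)^2M\leq0.86M.
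\]
The right side of \eqref{eq:rule} is therefore at least $0.2\tau M$. If $w_Q=0$, the left side is at most $9\beta^2M=0.15\tau M$. All such $Q$ are discarded. \qed

\paragraph{Proof of Theorem~\ref{thm:gauss}.}
Positive constants $c$ and $C$ depend only on $F$ and $\alpha$, and may change from line to line. Note that $J$ is nondecreasing.

\emph{Lower bound.} The variable $g(X)$ has the Gamma law of shape $d$ and scale $1$, so $\PP(g(X)\geq t)\leq(1+t)^{d-1}e^{-t}$. On $A_{6\,d!\,\tau}$, we have $g\geq J(L-\log(6\,d!))$. Lemmas~\ref{lem:clean} and~\ref{lem:J} give
\[
D_F(6\tau)\leq C\tau L^{2d-2}e^{-J(L-\log(6\,d!))},
\]
and Theorem~\ref{thm:frames} yields the lower bound in \eqref{eq:gauss}.

\emph{Upper bound.} Set
\[
\theta=\frac\tau{400\,d!},\qquad\varepsilon=\frac\theta{32e^2\,9^d\,d!},\qquad k=\Bigl\lceil\frac{4\Lambda}\theta\Bigr\rceil,
\]
with $\Lambda$ as in \eqref{eq:pm}. Let $x$ attain $J(L')$, where $L'=\log(1/\varepsilon)=L+O(1)$. Lemma~\ref{lem:J} gives $|x|\leq CL$. Since $\nabla g$ is affine, there is $r_0=c/L$ such that $|g(y)-g(Tx)|\leq1$ on $B(Tx,8r_0)$ for every $T$. As $L'>1$, this also shows that $|x-Tx|>8r_0$ for $T\neq I$.

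We have $F(B(x,r_0))\geq cL^{-2d}e^{-J(L')}$ and $k\leq Ce^L\log n$. Hence $nF(B(x,r_0))\geq8k$ as soon as $n/\log n\geq CL^{2d}e^{L+J(L')}$. Since $J(L')=O(L^2)$, this holds for every $n\geq n_0$ if the constant in $n_0$ is large enough. Choose $r\leq r_0$ such that $nF(B(x,r))=8k$. Comparing volumes and densities gives
\[
n\sum_{T\neq I}F(B(Tx,3r))\leq d!\,9^de^2\varepsilon\cdot8k=\theta k/4.
\]
We apply Lemma~\ref{lem:chernoff} twice, using $\Lambda\leq\theta k/4$. Except with probability at most $4e^{-\Lambda}$, at least $k+1$ of the $X^{(i)}$ lie in $B(x,r)$, and at most $\theta k$ lie in $\bigcup_{T\neq I}B(Tx,3r)$.

On this event, let $j$ be the first index with $X^{(j)}\in B(x,r)$. Its $k$ neighbors satisfy $\rho_{ij}\leq2r$, so each corresponding $X^{(i)}$ lies in some $B(Tx,3r)$. At least $(1-\theta)k$ of them lie in $B(x,3r)$. For these and for $T\neq I$,
\[
|X^{(i)}-X^{(j)}|\leq4r<|x-Tx|-4r\leq|X^{(i)}-TX^{(j)}|,
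\]
so $M_{ij}=(\Pi^{(j)})^\top$. Thus \eqref{eq:good} holds for a pair that depends only on the $X^{(i)}$. Consequently, \eqref{eq:short} fails with probability at most $4e^{-\Lambda}+\alpha/n^2\leq\alpha$. The list $\cS$ is therefore exact at $F$. It is safe by Theorem~\ref{thm:procedure}, so $N_F(\tau)\leq n_0$.

\emph{Asymptotic equivalence.} The function $J$ is semialgebraic by the Tarski--Seidenberg theorem. It tends to infinity because the feasible sets eventually avoid every compact set. An eventually positive semialgebraic function of $L$ is asymptotic to $cL^a$ for some $c>0$ and some rational $a$, see \citet{dries1996}. Hence $J(L\pm C)\sim J(L)$, and \eqref{eq:gauss} gives $\log N_F(\tau)\sim\log n_0\sim L+J(L)$.

\emph{Case (i).} The quadratic forms $z\mapsto\|Tz\|^2$ are pairwise distinct. Choose $z$ at which their values are distinct and rescale the element of its orbit with the smallest norm. This shows that the problem defining $\gamma$ is feasible. Let $z_*$ be a minimizer. For all $x$ and $T$,
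\[
g(Tx)-g(x)=\tfrac12(\|Tx\|^2-\|x\|^2)+O(|x|).
\]
The point $(2L+C\sqrt L)^{1/2}z_*$ is thus feasible for $J(L)$ when $C$ and $L$ are large, and $J(L)\leq\gamma L+O(\sqrt L)$. A minimizer $x$ for $J(L)$ then has $|x|=O(\sqrt L)$, so $\|Tx\|^2-\|x\|^2\geq2L-O(\sqrt L)$ for $T\neq I$. By homogeneity, $\|x\|^2\geq\gamma(2L-O(\sqrt L))$. We conclude that $J(L)=\gamma L+O(\sqrt L)$.

\emph{Case (ii).} If some $T\neq I$ preserves $\Sigma$, then $g(Tx)-g(x)$ is affine. For large $L$, every feasible point has $|x|\geq cL$, so $cL^2\leq J(L)\leq CL^2$. If every $T$ preserves $\Sigma$, then for $x=\mu+z$,
\begin{equation}\label{eq:linear}
g(T^\top x)-g(x)=\langle z,\mu-T\mu\rangle+\tfrac12\|\mu-T\mu\|^2.
\end{equation}
The points $T\mu$ are distinct and lie on a sphere for $\|\cdot\|$, so $\kappa>0$. Projecting $\mu$ onto the convex hull of the other points shows that
\[
\max_{\|z\|\leq1}\ \min_{T\neq I}\langle z,\mu-T\mu\rangle=\kappa.
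\]
The smallest feasible $\|z\|$ is therefore $(L+O(1))/\kappa$, and $J(L)=L^2/(2\kappa^2)+O(L)$. \qed

\paragraph{Proof of Remark~\ref{rem:sparse}.}
By Carath\'eodory's theorem, the projection used above can be written $\bar\mu=\sum_{T\neq I}\nu_TT\mu$, where $\nu$ has at most $2d+1$ atoms. Jensen's inequality and \eqref{eq:linear} give
\[
f_\nu(x)/f(x)\geq\exp\bigl(-\langle x-\mu,\mu-\bar\mu\rangle-C\bigr).
\]
The variable $\langle X-\mu,\mu-\bar\mu\rangle$ has law $\mathcal N(0,\kappa^2)$. Hence $D_\nu\leq\exp(-(L-C)^2/(2\kappa^2))$ for large $L$, and \eqref{eq:lowernu} gives the stated rate. Since $Q^2=I$, the weights constructed for \eqref{eq:lowernu} are supported on $\{I\}\cup\operatorname{supp}\nu\cup Q\operatorname{supp}\nu$, which has at most $4d+3$ elements. \qed

\end{document}
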